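# When does phase I end? Infeasible runs of a phase I–phase II method for minimax problems

Claude

*Autonomous unpublished manuscript*

We ask whether Kiwiel's phase I–phase II method for inequality constrained minimax problems ever reaches the feasible set. A run that stays infeasible forever, and has an accumulation point satisfying the Cottle constraint qualification, converges linearly to a Kuhn–Tucker point. No convexity or second-order condition is needed. With unit trial steps, such runs fill an open set near a Kuhn–Tucker point that is not stationary for the objective alone, provided the metric is close enough to the Lagrangian Hessians on the critical cone. Their exact convergence ratio is given by the multiplier of least $\ell_1$-norm. For analytic data and a fixed metric we prove a converse. It assumes bounded constraint level sets, the constraint qualification, linear independence and strict complementarity at boundary Kuhn–Tucker points, and a bound on the curvature of the constraints. For all but countably many trial stepsizes, phase I then ends from almost every starting point if and only if no boundary Morse–Bott minimizer has its nonzero reduced Hessian eigenvalues in an explicit interval. A local version holds for every trial stepsize.

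## 1. Introduction

A phase I–phase II method of feasible directions accepts an infeasible starting point. During phase I the objective enters the search direction, while the line search looks only at the constraint violation. Phase II begins at the first feasible iterate. Such methods were introduced by Polak, Trahan and Mayne [15] and extended to minimax problems and variable metrics by Kiwiel [8]. The global convergence theorem of [8] allows phase I to last forever, whereas its rate theorem assumes a feasible start. We ask on which problems, and from which starting points, the second phase is reached.

The answer can be guessed from the problem of minimizing $cy^2-z$ subject to $z\le0$. With the identity metric, an iteration near the origin reads

$$y^+\approx(1-c)y,\qquad z^+\approx z/2-c^2y^2 .$$

The violation is only halved, and it is the tangential error $y$ that can push the iterate across the boundary. For $c\ne0$ one expects this to happen when $(1-c)^2>1/2$, that is, when the metric fits the problem *badly*. We prove three results that make this precise.

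1. An endless phase I with a qualified accumulation point converges linearly to a Kuhn–Tucker point (Theorem 4.2).
2. A metric close to the Lagrangian Hessians, the kind recommended in [8], produces an open set of endless runs. This needs neither unique multipliers nor strict complementarity (Theorem 5.2).
3. Under the regularity assumptions of section 6, almost every endless run converges to a local minimizer whose nonzero reduced Hessian eigenvalues satisfy $\lambda(2-\tau\lambda)>\bar w_0$. Here $\tau$ is a generic trial stepsize and $\bar w_0$ is the Fritz John weight of the objective. This yields a necessary and sufficient condition for almost sure termination (Theorem 6.8).

To our knowledge, the linear rates available for this family of methods all assume convexity. They are due to Pironneau and Polak [13], Kiwiel [8], Polak and He [14], and Wiest and Polak [16]. Without convexity, rates for related methods depend on a Łojasiewicz exponent [2]. Feasibility can be hastened by a steering parameter [14] or forced by altering the subproblem [7]; see [11] for recent work on infeasible starts. We know of no earlier characterization of when the unaltered method becomes feasible. The role of $\bar w_0$ in methods of centers goes back to [13], and approaching the optimal value from below is the principle of constrained level methods [10].

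Section 6 draws on the saddle avoidance theory of [3, 9, 12]. The use of generic stepsizes to pull back null sets comes from Muşat and Boumal [12], and the invariant cones are classical [5]. That theory excludes strict saddles. We must also exclude degenerate saddles and slowly attracting minimizers, for an iteration map that need not be differentiable, and we do so by a volume estimate. The generic dominance of the slowest mode in gradient descent is studied in [1], and the link between Łojasiewicz exponent $1/2$ and the Morse–Bott property in [4].

Sections 2 and 3 fix the problem and the method. Sections 4–6 prove the three results. Section 7 treats a modified line search and gives examples concerning the hypotheses.

We write $F'$ and $F''$ for the gradient and the Hessian in $x$, and $|h|_B^2=\langle Bh,h\rangle$. The letter $C$ denotes constants that may change from line to line. "Null" and "almost every" refer to Lebesgue measure.

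## 2. Problem statement

The problem is

$$\text{minimize } f_0(x)=\max_{i\in I_0}g_i(x)\quad\text{subject to}\quad f(x)=\max_{i\in I}g_i(x)\le0. \tag{2.1}$$

Here $I_0$ and $I$ are disjoint nonempty finite sets, and the functions $g_i:R^N\to R$ are of class $C^2$. Put $\chi_i=1$ for $i\in I_0$ and $\chi_i=0$ for $i\in I$. Let $W$ be the unit simplex on $I_0\cup I$, and for $w\in W$ let

$$w_0=\sum_i\chi_iw_i,\qquad L(x,w)=\sum_iw_ig_i(x).$$

If $f(\bar x)=0$, the active set is $A(\bar x)=\{i:g_i(\bar x)=\chi_if_0(\bar x)\}$. The set $W(\bar x)$ of Fritz John multipliers consists of those $w\in W$ that are supported in $A(\bar x)$ and satisfy $L'(\bar x,w)=0$. Let

$$Z=\{\bar x: f(\bar x)=0,\ W(\bar x)\neq\emptyset\}.$$

A point $\bar x\in Z$ is a Kuhn–Tucker point if $w_0>0$ for some $w\in W(\bar x)$. The corresponding constraint multipliers $w_i/w_0$, $i\in I$, have $\ell_1$-norm $(1-w_0)/w_0$.

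The *Cottle constraint qualification* holds at $x$ if

$$0\notin\operatorname{conv}\{g_i'(x):i\in I,\ g_i(x)=f(x)\}. \tag{2.2}$$

The set of such points is open. When $\bar x\in Z$ is fixed, we write $A=A(\bar x)$ and $a_i=g_i'(\bar x)$.

## 3. The method

Fix $\delta\in(0,\infty]$ and define

$$\ell_i(x,d)=g_i(x)-\chi_if_0(x)+\langle g_i'(x),d\rangle,\qquad \alpha_i(x)=f(x)_+-\ell_i(x,0),$$

and $J(x)=\{i:\alpha_i(x)\le\delta\}$. Note that $\alpha_i(x)\ge\chi_if(x)_+\geq 0$. Given a symmetric positive definite matrix $B$, the direction $d=d(x)$ of [8] minimizes

$$\tfrac12\langle Bd,d\rangle+\max_{i\in J(x)}\ell_i(x,d). \tag{3.1}$$

Let $\kappa$ be the value of the maximum at the solution, and let $d_0=\kappa-f(x)_+$. The solution is characterized by the existence of $w\in W$, supported in $J(x)$, with

$$Bd+L'(x,w)=0,\qquad \ell_i(x,d)=\kappa\ \text{ whenever } w_i>0. \tag{3.2}$$

Consequently

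$$-d_0=\langle Bd,d\rangle+\sum_iw_i\alpha_i(x)\ \ge\ \langle Bd,d\rangle+w_0f(x)_+. \tag{3.3}$$

**Phase I**

*Step 0.* Choose $x^1$, $m\in(0,1)$ and a trial stepsize $\tau\in(0,1]$. Put $k=1$.

*Step 1.* If $f(x^k)\le0$, phase I ends.

*Step 2.* Choose $B_k$ and compute $d^k,d_0^k,w^k$ from (3.1) with $x=x^k$ and $B=B_k$.

*Step 3.* Let $t^k$ be the first of $t=\tau,\tau/2,\tau/4,\dots$ for which

$$f(x^k+td^k)\le f(x^k)+mtd_0^k. \tag{3.4}$$

Put $x^{k+1}=x^k+t^kd^k$, replace $k$ by $k+1$, and return to Step 1.

For $\tau=1$ this is phase I of [8] with the Armijo rule, a constant activity tolerance and no direct prediction. As there, we require constants $\beta_1,\beta_2>0$ with

$$\beta_1|d^k|^2\le\langle B_kd^k,d^k\rangle,\qquad |B_kd^k|\le\beta_2|d^k|. \tag{3.5}$$

A run is *endless* if $f(x^k)>0$ for all $k$.

## 4. Rate of convergence of endless runs

This section uses only that the $g_i$ are $C^1$ and that the constraint gradients are locally Lipschitz.

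**PROPOSITION 4.1.** *Let (2.2) hold on a compact set $X$. There are $r\in(0,1)$ and $C$ such that, whenever $x^k\in X$ and both $x^k$ and $x^{k+1}$ are infeasible,*

$$f(x^{k+1})\le rf(x^k),\qquad \beta_1|d^k|^2\le|d_0^k|\le Cf(x^k). \tag{4.1}$$

*Proof.* We drop the index $k$. By (3.2) and (3.5), $|d|\le|L'(x,w)|/\beta_1$, so $d$ and $d_0$ are bounded on $X$. For $t\in[0,1]$ we have

$$g_i(x+td)\le f(x)+td_0+Ct^2|d|^2\quad (i\in I\cap J(x)),$$

$$g_i(x+td)\le f(x)-\delta+Ct\quad(i\in I\setminus J(x)).$$

Since $\beta_1|d|^2\le|d_0|$, the test (3.4) holds for all $t$ below a positive constant. Hence $t^k\ge t_*>0$.

The continuous function

$$\Phi(x,w)=|L'(x,w)|^2+w_0+\sum_{i\in I}w_i\,(f(x)-g_i(x))$$

is positive on $X\times W$, by (2.2). From (3.2), (3.3) and (3.5),

$$|d_0|\ge\min\{\beta_1\beta_2^{-2},f(x),1\}\,\min_{X\times W}\Phi\ge cf(x)$$

for some $c>0$. Both assertions now follow from $0<f(x^{k+1})\le f(x^k)-mt_*|d_0^k|$. ■

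**THEOREM 4.2.** *Let an endless run have an accumulation point $\bar x$ satisfying (2.2). Then $\bar x\in Z$ is a Kuhn–Tucker point, and there are $r<1$ and $C$ such that for all large $k$*

$$f(x^{k+1})\le rf(x^k),\qquad |x^k-\bar x|^2\le Cf(x^k). \tag{4.2}$$

*In particular, $x^k\to\bar x$ R-linearly.*

*Proof.* Apply Proposition 4.1 on a small closed ball $X$ about $\bar x$. The sequence $f(x^k)$ is nonincreasing and contracts by the factor $r$ infinitely often, so it tends to zero.

By (4.1), the path from $x^k\in X$ up to its first exit from $X$, if any, has length at most $Cf(x^k)^{1/2}/(1-r^{1/2})$. Taking $k$ large and $x^k$ close to $\bar x$ shows that there is no exit. This proves (4.2).

Finally, $d_0^k\to0$. By (3.2), (3.3) and (3.5), every accumulation point $\bar w$ of $\{w^k\}$ lies in $W(\bar x)$, and (2.2) gives $\bar w_0>0$. ■

**REMARK 4.3.** Suppose that $\{x:0\le f(x)\le f(x^1)\}$ is compact and (2.2) holds on it. Then (4.1) applies from the first iteration. Within $O(\log(1/\varepsilon))$ iterations the method therefore finds either a feasible point or a point with $f(x^k)+|d_0^k|\le\varepsilon$.

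## 5. Open sets of endless runs

In this section $\tau=1$. Fix $\bar x\in Z$ and a symmetric positive definite $B$. Let $\omega_-$ and $\omega_+$ be the least and the greatest value of $w_0$ on $W(\bar x)$. We assume that

$$0<\omega_+<1 .$$

This says that $\bar x$ is a Kuhn–Tucker point and that $f_0$ has a direction of first-order descent at $\bar x$. Put $q=1-\omega_+$, and let $K=\{h:\langle a_i,h\rangle\le0,\ i\in A\}$ be the critical cone. We measure the misfit of the metric by

$$\rho=\max\{\langle(B-L''(\bar x,w))h,h'\rangle:\ w\in W(\bar x),\ h,h'\in K,\ |h|_B\le1,\ |h'|_B\le1\}.$$

In the proofs we normalize, by an affine change of variables and a shift of the objective, to $\bar x=0$, $f_0(\bar x)=0$ and $B=\mathrm{Id}$. We use Hoffman's lemma [6]: the distance to the nonempty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the residual.

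**PROPOSITION 5.1.** *With this normalization, for each $\eta>0$ there is $\varepsilon>0$ with the following property. Let $|x|\le\varepsilon$, let $d,\kappa,w$ be computed with a matrix $\tilde B$ satisfying $\|\tilde B-\mathrm{Id}\|\le\varepsilon$, and put $y=x+d$ and $e=f_0(x)$. Let $\omega=\omega_+$ if $e<0$, and $\omega=\omega_-$ otherwise. Then, with constants independent of $\eta$,*

$$|y|=O(|x|),\quad \kappa=-\omega e+O(|x|^2),\quad (w_0-\omega)e=O(|x|^2),\quad f(y)\le\kappa+C|x|^2, \tag{5.1}$$

$$\operatorname{dist}(y,K)\le C(|e|+|x|^2),\qquad |y|^2\le(\rho^2+\eta)|x|^2+C|x|\big(|e|+\operatorname{dist}(x,K)\big). \tag{5.2}$$

*If $e<0$, then also*

$$f_0(y)=qe+O(|x|^2),\quad f(y)=\omega_+|e|+O(|x|^2),\quad f(x)\ge\omega_+|e|/q-C|x|^2. \tag{5.3}$$

*Proof.* For small $x$ we have $A\subset J(x)$. Hence for any $\bar w\in W(\bar x)$,

$$\tfrac12\langle\tilde Bd,d\rangle+\sum_i\bar w_i\ell_i(x,d)\le\tfrac12\langle\tilde Bd,d\rangle+\kappa\le f(x)_+ .$$

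It follows that $d\to0$ and $\kappa\to0$ as $x\to0$. Thus $w$ is supported in $A$. With $\Delta=|x|+|y|$,

$$\ell_i(x,d)=\langle a_i,y\rangle-\chi_ie+O(\Delta^2),\qquad i\in A. \tag{5.4}$$

By (3.2), $G=\sum w_ia_i=O(\Delta)$. Hoffman's lemma gives $\tilde w\in W(\bar x)$ with $|w-\tilde w|=O(\Delta)$. Since $\sum(w_i-\tilde w_i)\ell_i(x,d)\ge0$, relation (5.4) implies

$$-\langle G,y\rangle\le C\Delta(|e|+\Delta^2).$$

Put $Q=\mathrm{Id}-L''(0,\tilde w)$. By (3.2), $|y-Qx+G|\le o(1)\Delta$, where $o(1)\to0$ as $\varepsilon\to0$. Therefore

$$|y|^2\le\langle Qx,y\rangle+C\Delta|e|+o(1)\Delta^2. \tag{5.5}$$

As $e=O(|x|)$, we obtain $\Delta^2\le C|x|\Delta+o(1)\Delta^2$, and so $\Delta=O(|x|)$.

Averaging (5.4) with the weights $w$ gives

$$\kappa=-w_0e+O(|x|^2)=-\tilde w_0e+O(|x|^2)\le-\omega e+O(|x|^2).$$

Averaging it with a fixed $\bar w\in W(\bar x)$ such that $\bar w_0=\omega$ gives

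$$\kappa\ge\sum\bar w_i\ell_i(x,d)=-\omega e+O(|x|^2).$$

Near $0$ the maxima in (2.1) are attained in $A$, and $g_i(y)=\ell_i(x,d)+\chi_ie+O(|x|^2)$. This proves (5.1).

Now let $e<0$. The last two displays show that $\sum\bar w_i(\kappa-\ell_i(x,d))=O(|x|^2)$, and the terms are nonnegative. Thus $\ell_i(x,d)=\kappa+O(|x|^2)$ on the support of $\bar w$, which meets both $I_0$ and $I$. This gives the two equalities in (5.3). The inequality follows from $\omega_+e+qf(x)\ge L(x,\bar w)=O(|x|^2)$.

For either sign of $e$, (5.4) and (5.1) give $\langle a_i,y\rangle\le C(|e|+|x|^2)$ for $i\in A$. Hoffman's lemma yields the first part of (5.2). Replacing $x$ and $y$ by their projections onto $K$, we get

$$\langle Qx,y\rangle\le\tfrac12\rho^2|x|^2+\tfrac12|y|^2+C|x|\big(\operatorname{dist}(x,K)+\operatorname{dist}(y,K)\big).$$

Substitution in (5.5) proves the second part. ■

**THEOREM 5.2.** *Let $\tau=1$, $0<\omega_+<1$ and $\rho^2<1-\omega_+$. There are $\varepsilon,\Gamma>0$ such that the following holds whenever $|x^1-\bar x|<\varepsilon$ and $\|B_k-B\|\le\varepsilon$ for all $k$.*

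*(a) If $f_0(x^1)<f_0(\bar x)-\Gamma|x^1-\bar x|^2$, then the run is endless, $x^k\to\bar x$, and*

$$\frac{f(x^{k+1})}{f(x^k)}\to1-\omega_+,\qquad w_0^k\to\omega_+ .$$

*These starting points form a nonempty open set.*

*(b) If $\omega_->0$, $f(x^1)>0$ and $f_0(x^1)>f_0(\bar x)+\Gamma|x^1-\bar x|^2$, then $x^2$ is feasible.*

*Proof.* Choose $\eta>0$ with $\rho^2+\eta<q-\eta$ and $q+\eta<1$. At an infeasible $x$, (5.1) gives

$$f(y)-f(x)-md_0\le C|x|^2+(1-m)d_0. \tag{5.6}$$

Suppose that $e<0$ and $|x|^2\le\bar s|e|$. By (5.1) and (5.3), $f(x)-\kappa\ge\omega_+^2|e|/q-C|x|^2$. If $\bar s\in(0,1]$ is small enough, it follows that $x$ is infeasible, that the unit step is accepted, and that

$$(q-\eta)|e|\le-f_0(y)\le(q+\eta)|e|. \tag{5.7}$$

For (a), put $e_k=f_0(x^k)$ and $s_k=|x^k|^2/|e_k|$. If $\Gamma$ is large, then $s_1\le\bar s$ and $s_2\le Cs_1\le\bar s$. Suppose that $s_j\le\bar s$ for all $j\le k$, where $k\ge2$. Then $|x^k|^2\le|e_k|\le|e_1|$, so Proposition 5.1 applies at $x^k$ when $\varepsilon$ is small. By (5.2) and (5.7), $\operatorname{dist}(x^k,K)\le C|e_k|$, and hence

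$$s_{k+1}\le\frac{\rho^2+\eta}{q-\eta}\,s_k+C|e_k|^{1/2}.$$

For small $\varepsilon$ the right side is at most $\bar s$. By induction the run is endless, $e_k\to0$ and $s_k\to0$. The two limits follow from (5.3) and (5.1). If $h$ is a direction of first-order descent for $f_0$, the set in (a) contains $\bar x+sh$ for all small $s>0$.

In case (b), $d_0\le\kappa\le-\omega_-e+C|x|^2$. For large $\Gamma$ the unit step is accepted by (5.6), and $f(x^2)<0$ by (5.1). ■

**REMARK 5.3.** We have $\rho=0$ when the multiplier $\bar w$ is unique and $B=L''(\bar x,\bar w)$. We also have $\rho=0$ for every $B$ when $K=\{0\}$. The ratio in (a) equals $\Lambda/(1+\Lambda)$, where $\Lambda$ is the *least* $\ell_1$-norm of a vector of constraint multipliers. The phase II estimate in [8, Theorem 6.5] involves $\omega_-$ instead, which corresponds to the *greatest* norm.

## 6. Termination from almost every starting point

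In this section the $g_i$ are real analytic on $R^N$, $B_k=B$ for all $k$, and $\tau\in(0,1]$. We change variables so that $B=\mathrm{Id}$, and put $F_t(x)=x+td(x)$.

Call $\bar x\in Z$ *regular* if the vectors $a_i$, $i\in A$, are affinely independent and the multiplier $\bar w$, which is then unique, is positive on $A$. For a smooth objective this means linear independence of the active constraint gradients together with strict complementarity. At a regular point, $0<\bar w_0<1$ and (2.2) holds.

Let $P$ be the orthogonal projection onto $T=\{h:\langle a_i,h\rangle=0,\ i\in A\}$. The reduced Hessian is $H=PL''(\bar x,\bar w)|_T$. Its eigenvalues will be called the eigenvalues of $\bar x$, and we put $\nu=\dim\ker H$. A regular point is *Morse–Bott* if near it $Z$ is a manifold of dimension $\nu$. This is automatic when $\nu=0$.

A *trap* is a regular Morse–Bott point whose nonzero eigenvalues all satisfy

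$$\lambda(2-\tau\lambda)>\bar w_0,\qquad\text{that is,}\qquad(1-\tau\lambda)^2<1-\tau\bar w_0. \tag{6.1}$$

Some results also need the curvature bound

$$\tau\langle g_i''(\bar x)h,h\rangle<2(1-m)|h|^2\qquad(0\ne h\in T,\ i\in A\cap I). \tag{6.2}$$

This bound does not involve the curvature of the objective. It holds for affine constraints, and it holds for all small $\tau$ when $Z$ is bounded.

**PROPOSITION 6.1.** *Let $\bar x$ be regular.*

*(i) All points of $Z$ near $\bar x$ are regular, with active set $A$.*

*(ii) If $\bar x$ is Morse–Bott, then locally $Z$ is an analytic manifold, tangent to $\ker H$ at $\bar x$, on which $f_0$ is constant. Otherwise $Z$ is locally covered by countably many manifolds of dimension $\nu-1$.*

*(iii) A Morse–Bott point without negative eigenvalues is a local minimizer of (2.1). In particular, every trap is a local minimizer.*

*Proof.* Multipliers at points of $Z$ tending to $\bar x$ tend to $\bar w$, so they are eventually positive on $A$. This gives (i).

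Fix $i_0\in A\cap I_0$, and put $b_i=g_i-\chi_ig_{i_0}$ for $i\in A\setminus\{i_0\}$. Every linear relation among the $a_i$, $i\in A$, is a multiple of $\bar w$, and $\bar w_0>0$. Hence the gradients $b_i'(\bar x)$ are independent, and $\mathcal M=\{b=0\}$ is locally an analytic manifold with tangent space $T$ at $\bar x$. For $w$ supported in $A$ we have $L(\cdot,w)=w_0g_{i_0}+\sum w_ib_i$. Thus $Z$ is locally the critical set of $\phi=g_{i_0}|_{\mathcal M}=f_0|_{\mathcal M}$, whose Hessian at $\bar x$ is $H/\bar w_0$.

Take analytic coordinates $(y,\zeta)$ on $\mathcal M$ adapted to $T=\operatorname{range}H\oplus\ker H$. The equation $\partial_y\phi=0$ defines a connected analytic manifold $Y_0$ of dimension $\nu$, tangent to $\ker H$, and $Z$ is the zero set of $\partial_\zeta\phi$ on $Y_0$. So either $Z=Y_0$ locally, or $Z$ lies in the zero set of a nonzero analytic function on $Y_0$. Such a zero set is covered by countably many hypersurfaces, because at each of its points some partial derivative of order $\ge0$ vanishes and has nonzero gradient. This proves (ii).

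In case (iii), $\phi$ is convex in $y$, so $\phi\ge f_0(\bar x)$ near $\bar x$. Let $x$ be feasible and close to $\bar x$, and choose $x'\in\mathcal M$ with $|x-x'|=O(|b(x)|)$. Since $L'(\bar x,\bar w)=0$,

$$\bar w_0f_0(x)=L(x,\bar w)+\sum\bar w_i\alpha_i(x)=\bar w_0\phi(x')+o(|b(x)|)+\sum\bar w_i\alpha_i(x).$$

Here $b_i=\chi_i\alpha_{i_0}-\alpha_i$, so $|b(x)|\le C\sum\bar w_i\alpha_i(x)$. Hence $f_0(x)\ge f_0(\bar x)$. ■

Because $f_0(x)$ occurs in (3.1), the map $F_t$ need not be differentiable at a regular point. The next estimate takes the place of a derivative.

**PROPOSITION 6.2.** *Let $\bar x$ be regular, $t\in(0,1]$ and $1-t\bar w_0\le\theta<1$. Near $\bar x$ the map $d(\cdot)$ is Lipschitz and vanishes on $Z$, the multiplier $w$ is continuous, and $\ell_i(x,d)=\kappa$ for all $i\in A$.*

*Let $V$ be the sum of the eigenspaces of $H$ with $|1-t\lambda|>\theta$. Let $\Pi$ be the orthogonal projection onto $V$, and put $M=(\mathrm{Id}-tH)|_V$. For every $\eta>0$ there are a seminorm $n$ with kernel $V$ and a neighbourhood $U$ of $\bar x$ such that*

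$$n(u^+)\le(\theta+\eta)\max\{n(u),|\Pi u|\},\qquad |\Pi u^+-M\Pi u|\le\eta\max\{n(u),|\Pi u|\} \tag{6.3}$$

*for all $x,x'\in U$, where $u=x-x'$ and $u^+=F_t(x)-F_t(x')$.*

*Proof.* For a nonempty index set $S$ and a number $c$, consider the linear system in $(d,w,\kappa)$

$$d+\sum_{i\in S}w_ig_i'(x)=0,\quad\sum_{i\in S}w_i=1,\quad g_i(x)+\langle g_i'(x),d\rangle-\chi_ic=\kappa\quad(i\in S). \tag{6.4}$$

It is nonsingular when the $g_i'(x)$, $i\in S$, are affinely independent. Indeed, the homogeneous system gives $|d|^2=-\kappa\sum w_i=0$, and then $w=0$ and $\kappa=0$.

Take $S=A$. The solution is analytic in $(x,c)$ near $(\bar x,f_0(\bar x))$. For $c=f_0(x)$ it has $w_i>0$ on $A$ and $\ell_i(x,d)<\kappa$ off $A$, so it solves (3.1). This proves the first assertions.

Differentiating (6.4) at $(\bar x,f_0(\bar x))$ in a direction $(u,\gamma)$ gives

$$P\dot d=-PL''(\bar x,\bar w)u,\qquad\langle a_i,u+\dot d\rangle=\chi_i\gamma+\dot\kappa\quad(i\in A).$$

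Averaging with $\bar w$ shows that $\dot\kappa=-\bar w_0\gamma$. Define a seminorm with kernel $T$ by

$$\sigma(u)=\max_{i\in A}\frac{|\langle a_i,u\rangle|}{|\chi_i-\bar w_0|}.$$

For $\gamma=f_0(x)-f_0(x')$ we have, as $x,x'\to\bar x$,

$$|\gamma|\le(1-\bar w_0)\sigma(u)+o(|u|),\qquad u^+=u+t\dot d+o(|u|).$$

Thus $\langle a_i,u^+\rangle=(1-t)\langle a_i,u\rangle+t(\chi_i-\bar w_0)\gamma+o(|u|)$. Since $|u-Pu|\le C\sigma(u)$, we obtain

$$\sigma(u^+)\le(1-t\bar w_0)\sigma(u)+o(|u|),\qquad|Pu^+-(\mathrm{Id}-tH)Pu|\le C_0\sigma(u)+o(|u|)$$

for some $C_0>0$. Now (6.3) holds on a small $U$ with $n(u)=(2C_0/\eta)\sigma(u)+|(P-\Pi)u|$. ■

**PROPOSITION 6.3.** *Every neighbourhood of a trap $\bar x$ contains a nonempty open set of starting points of endless runs.*

*Proof.* Put $q=1-\tau\bar w_0$. By (6.1), we can apply Proposition 6.2 with $t=\tau$, some $\theta\in[q,\sqrt q)$, and $V=\ker H$. Choose $\eta$ with $(\theta+2\eta)^2<q-\eta$.

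Near $\bar x$ the set $Z$ is a graph over $V$ and is tangent to $V$ at $\bar x$. Hence $n(z-z')\le|\Pi(z-z')|$ for nearby $z,z'\in Z$. Let $z(x)$ be the nearby point of $Z$ with $\Pi z(x)=\Pi x$. Put $r(x)=n(x-z(x))$, which is comparable to $|x-z(x)|$. Using (6.3) with $x'=z(x)$, we find

$$r(F_\tau(x))\le n(u^+)+|\Pi u^+|\le(\theta+2\eta)\,r(x). \tag{6.5}$$

Also $|d(x)|=O(r(x))$. Orbits of $F_\tau$ that start close enough to $\bar x$ therefore stay close to it.

Let $e=f_0(x)-f_0(\bar x)$. Let $w^z$ be the multiplier at $z(x)$, and put $\omega=w_0^z$. Then $L(x,w^z)=\omega f_0(\bar x)+O(r^2)$ and $L'(x,w^z)=O(r)$. It follows that

$$\kappa=\sum w_i^z\ell_i(x,d)=-\omega e+O(r^2),\qquad\omega e+(1-\omega)f(x)\ge-Cr^2.$$

Since $\ell_i(x,d)=\kappa$ for all $i\in A$,

$$f_0(F_\tau(x))=f_0(x)+\tau\kappa+O(r^2),\qquad f(F_\tau(x))=f(x)+\tau(\kappa-f(x))+O(r^2).$$

Consider the points near $\bar x$ with $e<0$ and $r^2<\bar s|e|$, where $\bar s$ is small. At such a point $f(x)>0$ and $-d_0\ge\omega^2|e|/(1-\omega)-Cr^2$, so the step $\tau$ is accepted. The next value of $e$ is at most $-(q-\eta)|e|$. By (6.5), the next iterate satisfies the same two inequalities.

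These points form an open set. It is nonempty because $\bar w_0<1$, so that $f_0$ has a direction of first-order descent at $\bar x$. ■

The converse rests on the following volume estimate.

**PROPOSITION 6.4.** *Let $\bar x,t,\theta$ be as in Proposition 6.2. Let $Y$ be covered by countably many $C^1$ manifolds of dimension $j$, where $0\le j\le\nu$. Suppose that $j<\nu$, or that some nonzero eigenvalue has $|1-t\lambda|>\theta$. Then $\bar x$ has a neighbourhood $U$ for which the set*

$$E=\{x:\ F_t^k(x)\in U\text{ for all }k\ge0,\ \ |F_t^k(x)-y|=O(\theta^k)\text{ for some }y\in Y\}$$

*is null.*

*Proof.* Let $p=\dim V\ge1$. The map $M$ has $\nu$ eigenvalues equal to $1$, and the other $p-\nu$ have modulus greater than $\theta$. Either hypothesis therefore gives $|\det M|>\theta^{p-j}$. Let $\mu>\theta$ be the least modulus of an eigenvalue of $M$. Choose $\eta$ so that

$$\theta+\eta\le\mu-\eta,\qquad\Theta:=(1-\eta/\mu)^p\,|\det M|>\theta^{p-j},$$

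and let $U$ be a closed ball on which (6.3) holds.

The set $E$ is covered by countably many compact sets of the form

$$E'=\{x:\ F_t^k(x)\in U\text{ and }\operatorname{dist}(F_t^k(x),Y')\le C\theta^k\text{ for all }k\ge0\},$$

where $Y'$ is a compact piece of a $j$-dimensional manifold. Take a slice $X_0=E'\cap(x+V)$, and put $X_k=F_t^k(X_0)$.

Differences $u$ of points of $X_0$ satisfy $n(u)=0\le|\Pi u|$. Whenever $n(u)\le|\Pi u|$, relation (6.3) gives

$$n(u^+)\le(\mu-\eta)|\Pi u|\le|\Pi u^+|,\qquad|M^{-1}\Pi u^+|\ge(1-\eta/\mu)|\Pi u|.$$

By induction these inequalities hold for differences of points of every $X_k$. Thus $\Pi X_k$ is the image of $M^{-1}\Pi X_{k+1}$ under a map with Lipschitz constant $(1-\eta/\mu)^{-1}$, and so

$$\operatorname{vol}_p(\Pi X_k)\ge\Theta^k\operatorname{vol}_p(X_0).$$

On the other hand, $\Pi X_k$ is covered by $O(\theta^{-kj})$ balls of radius $O(\theta^k)$. Its volume is therefore $O(\theta^{k(p-j)})$. Hence $\operatorname{vol}_p(X_0)=0$, and $E'$ is null by Fubini's theorem. ■

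Call a regular point *$(t,\theta)$-slow* if $1-t\bar w_0\le\theta<1$ and it either fails to be Morse–Bott or has a nonzero eigenvalue with $|1-t\lambda|>\theta$. By Proposition 6.1, Proposition 6.4 applies at such a point, with $Y$ the nearby part of $Z$. We next show that an endless run is forced to converge quickly.

**PROPOSITION 6.5.** *Let $\bar x$ be regular and satisfy (6.2). At all infeasible $x$ near $\bar x$ the step $\tau$ is accepted, and as $x\to\bar x$,*

$$f(F_\tau(x))\le(1-\tau\bar w_0+o(1))f(x).$$

*Proof.* Choose $\gamma\in[0,1-m)$ such that the left side of (6.2) is at most $2\gamma|h|^2$. For $i\in A$ we have $\langle g_i'(x),d\rangle=d_0+\alpha_i(x)$. Also $\alpha_i(x)=O(|d_0|)$ by (3.3), because $w_i\to\bar w_i>0$. Hence

$$|d-Pd|=O(|d_0|)+o(|d|)=o(|d_0|^{1/2}).$$

Taylor's formula now gives

$$f(F_\tau(x))\le f(x)+\tau d_0+\tau\gamma|d|^2+o(|d_0|).$$

Both assertions follow from $|d_0|\ge|d|^2+w_0f(x)$. ■

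The following local converse holds for every $\tau$, including the value $\tau=1$ of [8].

**THEOREM 6.6.** *Let $\bar x$ be regular and satisfy (6.2). Suppose that it is not Morse–Bott, or that it has a nonzero eigenvalue with $\lambda(2-\tau\lambda)<\bar w_0$. Then $\bar x$ has a neighbourhood $U$ such that, for almost every $x^1\in U$, phase I ends or the run leaves $U$. If in addition all eigenvalues lie in $(0,2/\tau)$, then phase I ends for almost every $x^1$ near $\bar x$.*

*Proof.* The point $\bar x$ is $(\tau,\theta)$-slow for some $\theta$ with $\theta^2>1-\tau\bar w_0$. Take a small compact neighbourhood $U$ on which (2.2) holds. By Proposition 6.5, an endless run in $U$ is an orbit of $F_\tau$ with $f(x^k)=O(\theta^{2k})$. By Theorem 4.2 it converges to a point of $Z\cap U$ with error $O(\theta^k)$. Proposition 6.4 gives the first assertion.

For the second, apply Proposition 6.2 with another $\theta$, so close to $1$ that $V=\{0\}$. Then $F_\tau$ is a contraction near $\bar x$ in the norm $n$, and runs starting close to $\bar x$ cannot leave $U$. ■

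To pass from this to a global statement we need to pull back null sets.

**PROPOSITION 6.7.** *For all but finitely many $\tau\in(0,1]$, the following statements hold.*

*(i) For each null set $E$, almost every run avoids $E$.*

*(ii) Almost every $x^1$ has the following property. Suppose that the run is endless, has $t^k=t$ for all large $k$, and converges to a regular point $\bar x$. Suppose also that $\limsup|x^k-\bar x|^{1/k}\le\theta_0$, where $1-t\bar w_0\le\theta_0<1$. Then $\bar x$ is Morse–Bott, and its nonzero eigenvalues satisfy $|1-t\lambda|\le\theta_0$.*

*Proof.* (i) By Carathéodory's theorem, the multiplier in (3.2) can be chosen with affinely independent gradients on its support $S$. Thus $d(x)$ is given by a nonsingular system (6.4) with $c=g_i(x)$ for some $i\in I_0$. By Cramer's rule, $d(x)$ agrees at each point with one of finitely many maps $d_{S,i}$, each a quotient of functions analytic on $R^N$.

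At one chosen point of the domain of $d_{S,i}$, the Jacobian determinant of $x+td_{S,i}(x)$ is a polynomial in $t$ with constant term $1$. If $t$ is not a root, analyticity shows that the determinant is nonzero almost everywhere. By the inverse function theorem, preimages of null sets are then null.

Only finitely many $\tau\in(0,1]$ have one of $\tau,\tau/2,\dots$ among these finitely many roots. For every other $\tau$, preimages of $E$ under the countably many finite compositions of $F_\tau,F_{\tau/2},\dots$ are null.

(ii) Take $t\in\{\tau,\tau/2,\dots\}$ and a rational $\theta<1$. Cover the $(t,\theta)$-slow points by the interiors of countably many neighbourhoods from Proposition 6.4. By (i), almost every run avoids all the corresponding null sets, for all such $t$ and $\theta$. Its limit is then not $(t,\theta)$-slow for any rational $\theta\in(\theta_0,1)$, which proves the claim. ■

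We can now answer the question in the title.

**THEOREM 6.8.** *Let the data be analytic and the metric fixed. For all $\tau\in(0,1]$ outside a countable set, the following statements hold.*

*(a) For almost every $x^1$, if the run is endless and has a regular accumulation point satisfying (6.2), then it converges to that point, and the point is a trap. In particular, it is a local minimizer of (2.1).*

*(b) Suppose that the sets $\{f\le c\}$ are bounded, that (2.2) holds wherever $f\ge0$, and that all points of $Z$ are regular and satisfy (6.2). Then phase I ends from almost every starting point if and only if there is no trap.*

*Proof.* Exclude the values of $\tau$ excluded in Proposition 6.7. By Theorem 4.2 and Proposition 6.5, a run as in (a) converges to its accumulation point $\bar x$, has $t^k=\tau$ for large $k$, and satisfies

$$\limsup|x^k-\bar x|^{1/k}\le(1-\tau\bar w_0)^{1/2}.$$

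By Proposition 6.7(ii), for almost every such run $\bar x$ is Morse–Bott and its nonzero eigenvalues satisfy $\lambda(2-\tau\lambda)\ge\bar w_0$. It remains to exclude equality.

Cover the Morse–Bott points by countably many connected analytic manifolds $Z_s\subset Z$ given by Proposition 6.1. The function

$$\Psi(z,\tau)=\det\big(2H(z)-\tau H(z)^2-\bar w_0(z)\,\mathrm{Id}\big)$$

is analytic in $z\in Z_s$. For each $z$ it is a nonzero polynomial in $\tau$, since $\bar w_0(z)>0$. Choose one point in each $Z_s$ and exclude the roots of its polynomial.

For the remaining $\tau$, the set $Y_s=\{z\in Z_s:\Psi(z,\tau)=0\}$ is empty or is covered by countably many manifolds of dimension $\dim Z_s-1$. Tangent vectors of $Z_s$ lie in $\ker H(z)$, so this dimension is less than $\nu(z)$. Proposition 6.4 therefore applies at each $z\in Y_s$, with $Y=Y_s$, $t=\tau$ and any rational $\theta\in[1-\tau\bar w_0(z),1)$. The covering argument of Proposition 6.7(ii) shows that almost no run as in (a) has its limit in $\bigcup_s Y_s$. This proves (a).

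Under the assumptions of (b), every endless run is bounded, and it converges to a point of $Z$ by Theorem 4.2. If there is no trap, (a) shows that such runs start in a null set. If there is a trap, Proposition 6.3 gives a nonempty open set of them. ■

## 7. Modifications and examples

The conclusion of local minimality survives without (6.2) if the line search is changed slightly. Following the idea of [12], begin Step 3 at $t^{k-1}$ instead of $\tau$, with $t^0=\tau$.

**THEOREM 7.1.** *Consider this line search with analytic data and a fixed metric. For all but finitely many $\tau$ and almost every $x^1$, a bounded endless run with a regular accumulation point converges R-linearly to a Morse–Bott local minimizer.*

*Proof.* Along a bounded run the stepsizes are bounded away from zero, by the first part of the proof of Proposition 4.1. They are nonincreasing and belong to $\{\tau,\tau/2,\dots\}$, so they are eventually equal to some $t$. The proofs of Theorem 4.2 and Proposition 6.7 apply unchanged. They show that the limit is Morse–Bott, with $|1-t\lambda|<1$ for all nonzero eigenvalues. Proposition 6.1(iii) completes the proof. ■

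The following examples show what fails in Theorem 6.8(a) when a hypothesis is removed. In all of them $x=(y,z)$, $B=\mathrm{Id}$ and $\delta=\infty$. In the first three the constraints are affine, so the trial step is always accepted.

**EXAMPLE 7.2 (an exceptional stepsize).** Let $\tau=1$, $f_0=-z-y^2$ and $f=\max\{z,\,2z-1+y,\,2z-1-y\}$. Near $(0,10)$ exactly the last two functions are tight in (3.1), so the first step lands on the axis $y=0$. On the axis, $d_y=0$ by symmetry, and $d_z$ minimizes

$$s^2/2+\max\{-s,\ z+s,\ 2(z+s)-1\}.$$

For $z>0$ this function is decreasing at $s=-z$, so $z$ remains positive. An open set of endless runs thus converges to the origin, a regular point with eigenvalue $-1$. The global theorem can therefore fail at $\tau=1$, although Theorem 6.6 holds there.

**EXAMPLE 7.3 (strict complementarity).** Let $f_0=-z-y^2/2$ and $f=\max\{z,-y\}$. For small $z>0$ with $z/2<-y<2z$, system (6.4) with all three indices gives

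$$\kappa=(z+y^2)/(2-y),\qquad x+d=(-\kappa,\kappa).$$

The weight of the last constraint is $-3y/2-z/2+O(z^2)>0$, and the other two weights are close to $1/2$. So this is the solution of (3.1). For every $\tau$ the run stays in the same cone and converges to the origin, which is not a local minimizer.

**EXAMPLE 7.4 (analyticity).** Let $f=z$ and $f_0=\psi(y)-z$, where $\psi\in C^\infty$ and $\psi'\ge0$ vanishes exactly on a Cantor set of positive measure. If $\psi'(y)=0$ and $0<z<2$, then $d=(0,-z/2)$. These runs are endless, and their starting points have positive measure. Their limits are regular, but are not local minimizers because $\psi$ is strictly increasing.

**EXAMPLE 7.5 (the curvature bound).** Let $f=z+2y^2$, $f_0=-z-7y^2/4$, $m\le1/2$ and $\tau=1$. At the origin $\bar w_0=1/2$ and $\lambda=1/4$, so both (6.1) and (6.2) fail. Put $v=f(x)$. For small $v>y^2/2$ we have $d_y=-(1/4+o(1))y$ and

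$$-d_0=v/2+y^2/16+o(v),\qquad f(x+d)=v/2+y^2/16+o(v).$$

The unit step is accepted and the inequality $v>y^2/2$ is preserved, in both cases with a margin proportional to $v$. The same is therefore true for all $\tau$ near $1$. An open set of endless runs converges to a minimizer that is not a trap.

## 8. Conclusions

Under the Cottle constraint qualification, a bounded phase I that never ends converges linearly to a Kuhn–Tucker point. Under the assumptions of Theorem 6.8(b), this happens on a set of positive measure exactly when the metric fits some boundary Morse–Bott minimizer in the sense of (6.1). A good Hessian approximation can thus prevent the method from ever producing a feasible point.

Two cases are not settled here. We have no converse at irregular points, and no classification for the original Armijo rule when (6.2) fails. Examples 7.3 and 7.5 show that the answer must take a different form in both.
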